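# Optimal Time Coordination of Speed-Limited UAVs using Event-Triggered Communication over Digraphs: An Exact Characterization for Delay-Free Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—A UAV that meets a wind stronger than its speed reserve cannot keep its schedule, and the rest of the fleet must give way. This article determines how well that can be done without a forecast. In the virtual-time model with bounded pace corrections, a disturbance is called flyable if a planner who knew it in advance could keep each pair of UAVs within a tolerance $d_{ij}$. We ask which bounds $E_{ij}$ a causal controller can guarantee under all flyable disturbances, uniformly in the mission length and with a bounded loss of schedule. For delay-free links the answer is a linear program. Its feasibility is necessary even for centralized control. Conversely, every solution is attained within any factor $1+\theta$ by an event-triggered law with relaying, on every strongly connected digraph, provided the pace loop is fast enough. The optimal ratio $E_{ij}/d_{ij}$ is exactly $3$ for equal tolerances, where every saturated linear consensus law on $n$ UAVs loses a factor of at least $n$. For the worst tolerances it is $\Theta(\log n)$. With link latencies, the program determines the limit within a factor independent of the fleet and the network. For equal tolerances and delay-free links, the worst-case number of transmissions per UAV is also optimal up to such a factor.

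## I. INTRODUCTION

Many multi-UAV missions are specified by timing. The vehicles must reach their destinations together, enter a landing corridor at set intervals, or cross one another's paths at safely separated instants. Coordinated path following treats such missions in three steps. Trajectories are planned, each UAV is steered onto its own, and a time-coordination law adjusts a scalar virtual time that marks each UAV's progress [3], [4].

The last step is usually a consensus law. Kang, Kaminer, Cichella, and Hovakimyan showed that it can run with event-triggered communication (ETC) over any digraph with a spanning tree [1], and over time-varying digraphs [2]. These results bound the coordination error in terms of the disturbance, and they put no limit on the pace correction. The predictive scheme of [5] imposes speed limits, but its convergence is proved for decaying disturbances, in a region where the limits are inactive. Among works on saturated networks, [6] assumes that the control authority exceeds the rate of the tracked signal, while [7] allows excessive disturbances but takes them constant and studies equilibria.

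These works leave open the case that makes communication indispensable. If every UAV can cancel its own wind, the fleet can follow the schedule in silence. Messages matter when some UAV cannot. Some such winds defeat every controller, so the natural requirement is to succeed whenever success was physically possible. Comparison with a clairvoyant controller is familiar for quadratic costs [8]. Here it is needed for hard pairwise bounds under saturation.

The closest mathematical work is on gradient clock synchronization [9]–[12]. There, clocks at distance $d$ in a network of diameter $D$ are kept within roughly $d\log(D/d)$, and a logarithmic loss is unavoidable. The upper bounds require a correction rate larger than the drift by a fixed factor. In our problem the unknown input of the clairvoyant planner acts as the drift, and it is as large as the correction. From that literature we borrow the logarithmic profile, the use of indistinguishable executions and path halving, and the practice of tracking a worst pair. We are not aware of an exact description of all achievable pairwise bounds in either setting.

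The contributions, for a fleet that starts on schedule and bounds that hold for all mission lengths, are as follows.

1. Theorem 1 characterizes the achievable bounds by linear inequalities and gives an ETC law that attains them when the pace loop is fast enough. The characterization is exact, up to closure, for delay-free links, and holds within a constant factor for arbitrary known latencies. Strong connectivity is necessary, so a spanning tree no longer suffices.
2. Theorem 2 bounds the number of events by the integrated excess wind, whatever the mission length. For equal tolerances and delay-free links, the bound includes relaying and matches, up to a constant factor, a lower bound for all deterministic protocols.
3. Theorem 3 solves or estimates the linear program for delay-free missions. Proposition 1 shows that linear consensus is far from optimal.

Section II fixes notation and Section III states the problem. Section IV presents the law and the main theorems. Section V applies them to typical missions, and Section VI concludes.

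## II. PRELIMINARIES

### A. Graph Theory

The network is a digraph $\mathcal D$ on $\{1,\dots,n\}$, $n\ge2$. Each edge has a known constant latency, possibly zero. Let $\tau_{ij}$ be the least total latency of a directed path from $j$ to $i$, with $\tau_{ii}=0$ and $\tau_{ij}=\infty$ if there is no path. Thus $\mathcal D$ is strongly connected exactly when $\tau$ is finite. It then contains a spanning in-tree and a spanning out-tree with a common root.

### B. Margin Matrices

Matrix inequalities are entrywise. For a nonnegative matrix $G$, let $\mathcal M(G)$ be the polyhedron of symmetric matrices $\rho$ with zero diagonal such that

$$\rho_{ij}\ge G_{ij}+G_{ji}\qquad(i\ne j),\tag{1}$$

$$\rho_{jk}+2\min\{G_{ij},G_{ik}\}\le\rho_{ij}+\rho_{ik}\qquad(i,j,k\text{ distinct}).\tag{2}$$

Condition (2) is a triangle inequality with a prescribed amount to spare. We have $\mathcal M(cG)=c\mathcal M(G)$ for $c>0$, and $\mathcal M(G')\subseteq\mathcal M(G)$ when $G'\ge G$.

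We write $(y)_+=\max\{y,0\}$ and $\operatorname{sat}$ for the projection onto $[-1,1]$. We repeatedly use one elementary fact: at almost every time, the maximum of finitely many Lipschitz functions has the same derivative as each function that attains it.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

The $i$th UAV tracks the point $p_{d,i}(\gamma_i(t))$ of its planned trajectory, where $\gamma_i$ is its virtual time. Given the desired pace $\dot\gamma_d$, the virtual time obeys

$$\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d-u_i-\alpha_i),\qquad\gamma_i(0)=0,\quad\dot\gamma_i(0)=\dot\gamma_d(0).\tag{3}$$

Here $b>0$ is the gain of the pace loop, $u_i$ is the commanded pace correction, and $\alpha_i$ is the change of pace imposed by the wind. The law of [1] has this form, with $bu_i$ equal to its consensus term and $b\alpha_i$ equal to its path-following term. As in the analysis of [1], $\alpha_i$ is treated as an external signal.

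**Assumption 1.** The inputs satisfy $|u_i|\le\mu$. The disturbances are arbitrary measurable signals with $|\alpha_i|\le W$, where $W>\mu>0$.

Put $V=\mu+W$ and $s=\min\{\mu,W-\mu\}$. The *schedule* $\gamma_0$ is the solution of (3) with zero input and zero disturbance. Define $x_i=\gamma_i-\gamma_0$ and $z_i=x_i+\dot x_i/b$. A similar change of variables appears in [1], [4]. Then

$$\dot z_i=u_i+\alpha_i,\qquad\dot x_i=b(z_i-x_i),\qquad z_i(0)=x_i(0)=0.\tag{4}$$

**Lemma 1.** *A bound $|z_i|\le c$ or $|z_i-z_j|\le c$ on $[0,T]$ implies the same bound for $x$. Moreover, $|z_i-x_i|\le\sup|\dot z_i|/b\le V/b$.*

*Proof.* By (4), $x_i(t)=\int_0^tbe^{-b(t-t')}z_i(t')\,dt'$ and $z_i(t)-x_i(t)=\int_0^te^{-b(t-t')}\dot z_i(t')\,dt'$. ∎

### B. Time Coordination of Multiple UAVs

**Assumption 2.** Each UAV knows the time, the mission and the network. It measures its own $\gamma_i$ and $\dot\gamma_i$, and it may relay messages.

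A controller is *admissible* if it maps disturbances to inputs with $|u_i|\le\mu$ in such a way that $u_i$ on $[0,t]$ depends only on the restrictions of the $\alpha_l$ to $[0,t-\tau_{il}]$. This covers every deterministic protocol on $\mathcal D$. When $\tau=0$, it covers all causal centralized controllers.

**Assumption 3.** The tolerances $d_{ij}$ form a metric on $\{1,\dots,n\}$, with smallest and largest positive values $d_{\min}$ and $d_{\max}$.

The triangle inequality is no restriction, since tolerances along a chain of UAVs imply a tolerance between its ends.

A disturbance is *$\Lambda$-flyable on $[0,T]$* if some input $v$ with $|v_i|\le\mu$, chosen with knowledge of the whole disturbance, yields

$$|\gamma_i-\gamma_j|\le d_{ij},\qquad|\gamma_i-\gamma_0|\le\Lambda\qquad\text{on }[0,T].\tag{5}$$

A controller *achieves* a finite symmetric matrix $E$ if there is a finite function $F$ such that, for all $\Lambda$ and $T$ and every disturbance that is $\Lambda$-flyable on $[0,T]$,

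$$|\gamma_i-\gamma_j|\le E_{ij},\qquad|\gamma_i-\gamma_0|\le F(\Lambda)\qquad\text{on }[0,T].\tag{6}$$

The controller is not told $\Lambda$ or $T$. The two bounds correspond to the synchronization and pace objectives of [1].

*Problem:* Find all matrices $E$ that admissible controllers achieve, and achieve them with few messages.

*Remark 1.* If the paces stay above $c>0$, then (6) makes UAVs $i$ and $j$ pass any given virtual time within $E_{ij}/c$ of each other. Equal tolerances therefore describe simultaneous arrival, and unequal ones describe separation windows.

## IV. MAIN RESULT

We first describe the law. Let $\mathcal D$ be strongly connected, and choose $\rho\in\mathcal M(d+2V\tau)$ and $\theta\in(0,1]$. For $i\ne j$ set

$$\sigma=\tfrac{\theta}{4}d_{\min},\qquad h_j=\tfrac\theta2\min_{l\ne j}d_{lj},\qquad K_{ij}=(1+\theta)(d_{ij}+V\tau_{ij}),$$

$$R=(1+\theta)\rho,\qquad a_{ij}=R_{ij}-K_{ij}.$$

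Conditions (1) and (2) give

$$a_{ij}\ge K_{ij},\qquad R_{jk}+2\min\{K_{ij},K_{ik}\}\le R_{ij}+R_{ik}\quad(j,k\ne i),\tag{7}$$

where $j=k$ is allowed.

The trigger is a standard constant-threshold rule [15]. The $j$th UAV stores $\hat z_j$, initially zero. When $|z_j-\hat z_j|$ reaches $h_j$, an *event* occurs: the UAV resets $\hat z_j$ to $z_j$ and sends its index and the sign of the step. The message is relayed along paths of least latency. The $i$th UAV thus holds $\hat z_{ij}(t)=\hat z_j(t-\tau_{ij})$, taken as zero at negative times. Since $|\dot z_j|\le V$ and $h_j+2\sigma\le\theta d_{ij}$,

$$|\hat z_{ij}-z_j|\le h_j+V\tau_{ij}\le K_{ij}-d_{ij}-2\sigma.\tag{8}$$

The $i$th UAV lists the others as $j_1,\dots,j_{n-1}$ in order of nondecreasing $K_{ij}$. Let $\Pi_{ij}$ be the projection onto the interval $[\hat z_{ij}-a_{ij},\hat z_{ij}+a_{ij}]$. The control law is

$$r_i=\Pi_{ij_1}\circ\Pi_{ij_2}\circ\cdots\circ\Pi_{ij_{n-1}}(0),\qquad u_i=\mu\operatorname{sat}\Big(\frac{r_i-z_i}{\sigma}\Big).\tag{9}$$

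*Remark 2.* The target $r_i$ starts at the schedule and is clipped to a window around each partner. The most tightly coupled partner has the last word, and nothing is averaged. The events of UAV $j$ are at least $h_j/V$ apart, and (9) is Lipschitz between updates. The closed loop therefore has a unique solution for all time.

Write $y_{ik}=\hat z_{ik}-z_i$.

**Lemma 2.** *The law (9) has the following properties, together with the mirror images of (i) and (ii), which give $u_i=+\mu$.*

*(i) $u_i=-\mu$ if some $j\ne i$ has $y_{ij}+a_{ij}\le-\sigma$, and $y_{ik}-a_{ik}\le-\sigma$ for all $k\ne i$ with $K_{ik}\le K_{ij}$.*

*(ii) $u_i=-\mu$ if $z_i\ge\sigma$ and $y_{ik}-a_{ik}\le-\sigma$ for all $k\ne i$.*

*(iii) $r_i=0$ if $\max_k|z_k|\le\sigma$.*

*Proof.* In (i), the output of $\Pi_{ij}$ is at most $z_i-\sigma$. Every later projection is onto an interval whose lower end is at most $z_i-\sigma$, so $r_i\le z_i-\sigma$. The same argument, started from $0$, proves (ii). In (iii), (7) and (8) show that every interval contains $0$. ∎

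**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) For any $b>0$, if an admissible controller achieves $E$, then $\mathcal D$ is strongly connected and*

$$E\ge d+\rho\quad\text{for some }\rho\in\mathcal M(d+s\tau).$$

*Moreover, $F(\Lambda)\ge2\Lambda$ for all $\Lambda\ge d_{\max}$.*

*(b) Let $\mathcal D$ be strongly connected, $\rho\in\mathcal M(d+2V\tau)$, $\theta\in(0,1]$ and $b\ge8V/(\theta d_{\min})$. Then (9) achieves $(1+\theta)(d+\rho)$, with $F(\Lambda)=2\Lambda+\theta d_{\min}/2$.*

*In particular, for $\tau=0$ and with $b$ free to choose, the closure of the set of achievable matrices is $\{E:E\ge d+\rho\text{ for some }\rho\in\mathcal M(d)\}$. For general $\tau$, the two conditions differ by a factor of at most $2V/s$, which depends only on $W/\mu$.*

*Proof of (b).* Let $v$ be an input that yields (5), and let $f$ be the corresponding trajectory of $z$. Since $V/b\le\sigma/2$, Lemma 1 gives

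$$|f_i-f_j|\le d_{ij}+\sigma,\qquad|f_i|\le\Lambda+\sigma/2.\tag{10}$$

Put $w=z-f$, so that $w(0)=0$ and $\dot w_i=u_i-v_i$. Although $v$ is unknown, $u_i=-\mu$ forces $\dot w_i\le0$ and $u_i=\mu$ forces $\dot w_i\ge0$. By (8) and (10),

$$|y_{ik}-(w_k-w_i)|\le K_{ik}-\sigma.\tag{11}$$

Consider

$$\Psi=\max_{i,j}\,(w_i-w_j-R_{ij}),$$

which vanishes at $t=0$. Suppose that $\Psi>0$ and that $(i,j)$ attains the maximum. Then $i\ne j$, and (11) gives

$$y_{ij}+a_{ij}\le w_j-w_i+R_{ij}-\sigma\le-\sigma.$$

Let $k\ne i$ satisfy $K_{ik}\le K_{ij}$. Comparing the pair $(k,j)$ with the maximizing pair and using (7), we get

$$w_k-w_i\le R_{kj}-R_{ij}\le R_{ik}-2K_{ik}.$$

By (11), $y_{ik}-a_{ik}\le-\sigma$. Lemma 2(i) now gives $u_i=-\mu$.

In the same way, $y_{ji}-a_{ji}\ge\sigma$. For $k\ne j$ with $K_{jk}\le K_{ji}$, comparison with the pair $(i,k)$ gives

$$w_k-w_j\ge R_{ij}-R_{ik}\ge2K_{jk}-R_{jk},$$

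so $y_{jk}+a_{jk}\ge\sigma$. Hence $u_j=\mu$.

Thus $\dot\Psi\le0$ almost everywhere on $\{\Psi>0\}$, and $\Psi$ remains zero. With (10),

$$|z_i-z_j|\le R_{ij}+d_{ij}+\sigma\le(1+\theta)(d_{ij}+\rho_{ij}).$$

Next, suppose that $w_i=\max_kw_k>\Lambda+3\sigma/2$. Then $z_i>\sigma$ by (10). Also $y_{ik}\le K_{ik}-\sigma\le a_{ik}-\sigma$ for all $k\ne i$, by (11) and (7). Lemma 2(ii) gives $u_i=-\mu$. So $\max_kw_k$ never exceeds $\Lambda+3\sigma/2$, and the minimum is treated likewise. Therefore $|z_i|\le2\Lambda+2\sigma$. Lemma 1 transfers both bounds to $x$.

*Proof of (a).* Fix the controller and $\Lambda\ge d_{\max}$. Treat the schedule as an extra index $0$, with $x_0=z_0=f_0=w_0=0$, $d_{l0}=d_{0l}=\Lambda$ and $E_{l0}=E_{0l}=F(\Lambda)$. The extended $d$ is a metric. Let

$$P=\{p:\ p_0=0,\ |p_k-p_l|\le d_{kl}\ \text{for }0\le k,l\le n\}.$$

A *scenario* consists of a time $T$, a Lipschitz path $f:[0,T]\to P$ with $f(0)=0$ and $|\dot f_l|\le s$, and an input $v$ with $|v_l|\le\mu$. It defines the disturbance $\alpha=\dot f-v$. This disturbance is bounded by $W$, and it is $\Lambda$-flyable by Lemma 1.

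Let $z$ be the controller's response to $\alpha$ and put $w=z-f$, so that $\dot w=u-v$. Define

$$\tilde\rho_{kj}=\sup\,\big(w_k(T)-w_j(T)\big),$$

where the supremum is over all scenarios. By causality, extending a scenario does not change the earlier response. We say that an extension *holds* $(k,j)$ if it uses $v_k=-\mu$ and $v_j=\mu$, ignoring the index $0$. During such an extension $w_k$ cannot decrease and $w_j$ cannot increase.

*Step 1: $\tilde\rho_{kj}+d_{kj}\le E_{kj}$ for $k\ne j$.* Extend any scenario by holding $(k,j)$. Move $f$ along a segment to the point $p\in P$ given by $p_l=d_{lj}-d_{0j}$, and leave it there. From then on,

$$z_k-z_j\ge w_k(T)-w_j(T)+d_{kj}.$$

By (4), the lower limit of $x_k-x_j$ is at least the right side. Every finite part of the extension is $\Lambda$-flyable, so (6) proves the claim. In particular, $\tilde\rho$ is finite.

*Step 2: the triangle inequality.* Put $G_{il}=\min\{\Lambda,d_{il}+s\tau_{il}\}$ for $l\ge1$, and $G_{i0}=\Lambda$. Let $i\ge1$, and let $j,k\ne i$ be distinct or both zero. With $m=\min\{G_{ij},G_{ik}\}$, we claim that

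$$\tilde\rho_{kj}+2m\le\tilde\rho_{ki}+\tilde\rho_{ij}.\tag{12}$$

Extend any scenario by holding $(k,j)$, and bring $f$ to $0$ at some time $t_0$. Let $t_1=t_0+m/s$ and $Q=\{j,k\}\setminus\{0\}$. On $[t_0,t_1]$ define $g_0=0$ and, for $l\ge1$,

$$g_l(t)=\min\Big\{s(t-t_0),\ \min_{q\in Q}\big[d_{lq}+s(t-t_1+\tau_{iq})_+\big]\Big\},$$

where a minimum over the empty set is $\infty$. This path has the following properties:

- $g(t_0)=0$ and $0\le\dot g_l\le s$.
- $g(t)\in P$, because $0\le g_l\le\Lambda$ and $|g_l-g_{l'}|\le d_{ll'}$.
- $g_i(t_1)=m$.
- For $q\in Q$, $g_q(t)=0$ whenever $t\le t_1-\tau_{iq}$.

Consider the two continuations $f=\pm g$. Both keep holding $(k,j)$, and they use $v_l=\pm\dot g_l$ for $l\notin Q$, which is allowed since $s\le\mu$. In both, $\alpha_l=0$ on $[t_0,t_1]$ for $l\notin Q$. For $q\in Q$, the two signals $\alpha_q$ agree up to time $t_1-\tau_{iq}$.

By admissibility, UAV $i$ cannot tell the two continuations apart. So $z_i(t_1)$ has the same value $\zeta$ in both. The continuation $f=g$ gives

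$$\tilde\rho_{ki}\ge w_k(T)-(\zeta-m),$$

and the continuation $f=-g$ gives

$$\tilde\rho_{ij}\ge(\zeta+m)-w_j(T).$$

Adding these and taking the supremum over scenarios proves (12).

*Step 3: conclusion.* Let $\rho=(\tilde\rho+\tilde\rho^\top)/2$. Step 1 holds for $\rho$. So does (12), by averaging it with the version in which $j$ and $k$ are exchanged. The case $j=k=0$ gives $\rho_{i0}\ge\Lambda$, and hence $F(\Lambda)\ge2\Lambda$.

For distinct $i,k\ge1$, the case $j=0$ and its counterpart with $i$ and $k$ exchanged read

$$\rho_{k0}+2G_{ik}\le\rho_{ik}+\rho_{i0},\qquad\rho_{i0}+2G_{ki}\le\rho_{ik}+\rho_{k0}.$$

Their sum gives $\rho_{ik}\ge G_{ik}+G_{ki}$. If $\tau_{ik}=\infty$, this implies $E_{ik}\ge\Lambda$ for every $\Lambda$, which is impossible. So $\tau$ is finite, and for large $\Lambda$ we have $G=d+s\tau$ on $\{1,\dots,n\}$. The restriction of $\rho$ to these indices then lies in $\mathcal M(d+s\tau)$.

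Finally, $(2V/s)\,\mathcal M(d+s\tau)\subseteq\mathcal M(d+2V\tau)$, which gives the last assertion of the theorem. ∎

*Remark 3.* Randomization does not help, even if the bounds (6) are required only of the mean values for each fixed disturbance. By linearity of (3), the expected input would be an admissible controller achieving the same $E$.

*Remark 4.* The latency term in part (a) is sharp. Let $\tau_{ij}=\tau_0$ for all $i\ne j$, and let $W\ge2\mu$. Then (a) says that $E_{ij}\ge d_{ij}+\rho_{ij}+2\mu\tau_0$ for some $\rho\in\mathcal M(d)$. Now apply the inputs of the delay-free law $\tau_0$ late. This controller is admissible, though not event-triggered, and it changes each $z_i$ by at most $\mu\tau_0$. It therefore attains the bound within a factor $1+\theta$.

We turn to the amount of communication. The *integrated excess wind* is

$$B(T)=\int_0^T\Big(\max_i|\alpha_i(t)|-\frac\mu2\Big)_+dt.$$

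**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) In the setting of Theorem 1(b), under any disturbance, UAV $j$ has at most $4VB(T)/(\mu h_j)$ events on $[0,T]$. No event occurs if $|\alpha_i|\le\mu$ for all $i$ at all times. If $\alpha$ vanishes after some time, the events cease, and $\gamma_i-\gamma_0$ and $\dot\gamma_i-\dot\gamma_0$ tend to zero exponentially.*

*(b) Suppose in addition that $\tau=0$ and $d_{ij}=\varepsilon$ for all $i\ne j$. Then a variant of (9) achieves $E_{ij}=3(1+\theta)\varepsilon$ while each UAV makes at most $192\,VB(T)/(\mu\theta\varepsilon)$ transmissions on $[0,T]$, relaying included.*

*(c) Let $b\ge V/d_{\min}$. Consider any deterministic protocol that achieves $E$, in which each UAV acts only on the time, its own disturbance and the messages it has received. Put $E_j=\min_{i\ne j}E_{ij}$. For all $j$ and $N$, there is a flyable disturbance on some $[0,T]$, with $B(T)\le3\mu E_jN/s$, under which UAV $j$ transmits at least $N$ times.*

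In case (b), the worst-case number of transmissions per UAV is thus $\Theta(B/\varepsilon)$ for $B$ large compared with $\varepsilon$. The constants depend only on $\theta$ and $W/\mu$.

*Proof.* (a) Let $Z=\max_i|z_i|$ and $\Omega=\{t\le T:Z(t)>\sigma\}$. If $z_i=Z>\sigma$, then (7) and (8) give $y_{ik}\le a_{ik}-\sigma$ for all $k\ne i$. So $u_i=-\mu$ by Lemma 2(ii). The case $z_i=-Z$ is symmetric. Hence

$$\dot Z\le\max_i|\alpha_i|-\mu\qquad\text{almost everywhere on }\Omega.\tag{13}$$

Integrating the derivative of $(Z-\sigma)_+$ gives $0\le B(T)-\frac\mu2|\Omega|$, that is,

$$|\Omega|\le2B(T)/\mu.\tag{14}$$

To produce each event, $z_j$ must travel between adjacent multiples of $h_j$. Since $\sigma\le h_j/2$, it spends a time of at least $h_j/(2V)$ in the region $|z_j|>\sigma$ on the way. The count follows from (14).

If $|\alpha_i|\le\mu$ throughout, (13) keeps $Z\le\sigma<h_j$, so no event occurs. If $\alpha$ eventually vanishes, (13) gives $Z\le\sigma$ from some time on. By Lemma 2(iii), $\dot z_i=-(\mu/\sigma)z_i$ thereafter, and (4) gives the convergence. The events cease because $B$ is bounded.

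(b) Take $\rho=2d$, which lies in $\mathcal M(d)$. Then all $a_{ij}$ and $K_{ij}$ equal $a=(1+\theta)\varepsilon$, and all $h_j$ equal $h=\theta\varepsilon/2=2\sigma$. Replace the target in (9) by

$$r_i=\operatorname{median}\Big\{0,\ \max_k\hat z_k-a,\ \min_k\hat z_k+a\Big\}.$$

Lemma 2 still holds. Indeed, $\hat z_i-a\le z_i-\sigma$ always, so in cases (i) and (ii) two of the three entries are at most $z_i-\sigma$. In case (iii), the last two entries lie on opposite sides of $0$. Therefore Theorem 1(b) and (14) remain valid.

Choose an in-tree and an out-tree with a common root. Each UAV reports the maximum and minimum of $\hat z$ over its subtree along the in-tree. The global maximum and minimum return along the out-tree. A value is sent only when it changes. Each UAV thus sends at most four signals, each of the form $M=\max_{k\in S}\hat z_k$ or the corresponding minimum. It suffices to count the changes of $M$.

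In an open time window of length $h/V$, each $\hat z_k$ moves at most once, by $h$. So $M$ stays within $h$ of its initial value. Once $M$ has risen it cannot fall within the window, since the UAV responsible has used its move. Hence $M$ changes at most three times in the window.

Since $M(0)=0$, at least half of the changes on $[0,T]$ move $M$ away from zero. At the time $t$ of such a change, some $|z_k(t)|$ is at least $h$, so $(t-h/(2V),t)\subseteq\Omega$. No instant lies in more than three of these intervals. By (14), there are at most $12VB(T)/(\mu h)$ such changes. Doubling, and counting four signals, gives the bound.

(c) We build the disturbance in $N$ phases of length $2E_j/s$. In each phase, $\alpha_j=\pm(\mu+s)$ and all other disturbances vanish. Every choice of signs is flyable, since $v_j=\mp\mu$ and $v_l=\pm s$ for $l\ne j$ keep all virtual times equal.

Given the earlier phases, suppose that UAV $j$ stays silent during the next phase for both signs. Then all other UAVs move identically in the two runs. At the end of the phase, the two values of $z_j$ differ by at least $4E_j$. By Lemma 1, the two values of $x_j$ differ by at least $4E_j-2d_{\min}$. This exceeds $2E_j$, because $E_j\ge3d_{\min}$ by Theorem 1(a). But both values lie within $E_j$ of the same $x_i$, a contradiction.

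So in each phase some sign forces a transmission. Each phase adds $(\mu/2+s)\,2E_j/s\le3\mu E_j/s$ to $B$. ∎

## V. RESULTS FOR TYPICAL MISSIONS

The results of this section are analytical, and no simulations are reported. Let $\mathcal D$ be strongly connected with $\tau=0$. By Theorem 1, the best uniform ratio $E_{ij}/d_{ij}$ is the value of the linear program

$$C(d)=\min\{c:\ d+\rho\le c\,d,\ \rho\in\mathcal M(d)\}.$$

It does not depend on $\mu$, $W$ or the topology.

**Theorem 3.** *(a) $C(d)\ge3$, with equality if and only if $d$ is an ultrametric. Equal tolerances are a special case.*

*(b) The matrix $\rho_{ij}=d_{ij}\big(2+\log_2(d_{\max}/d_{ij})\big)$ lies in $\mathcal M(d)$. If $d$ is a multiple of the distance in a connected unweighted graph of diameter $D$, then*

$$3+\lfloor\log_2D\rfloor\le C(d)\le3+\log_2D.$$

*(c) For every metric, $C(d)\le1+4\sum_{l=1}^n1/l$. The largest value of $C(d)$ for $n$ UAVs is therefore $\Theta(\log n)$.*

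*Proof.* (a) Condition (1) says that $\rho\ge2d$. For $\rho=2d$, condition (2) reduces to $d_{jk}\le\max\{d_{ij},d_{ik}\}$.

(b) Let $\varphi(t)=t\big(2+\log_2(d_{\max}/t)\big)$. This function is concave, increases on $(0,d_{\max}]$, and equals $2d_{\max}$ at both $d_{\max}$ and $2d_{\max}$. With $p=d_{ij}$ and $q=d_{ik}$, it follows that $\varphi(d_{jk})\le\varphi(p+q)$. Moreover,

$$\varphi(p)+\varphi(q)-\varphi(p+q)=(p+q)\,\mathsf H\Big(\frac p{p+q}\Big)\ge2\min\{p,q\},$$

because the binary entropy satisfies $\mathsf H(t)\ge2\min\{t,1-t\}$ by concavity. This proves (2), and (1) is clear. The upper bound on $C(d)$ follows.

For the lower bound, take any $\rho\in\mathcal M(d)$ and a pair at graph distance $2^L$, where $L=\lfloor\log_2D\rfloor$. For this pair, $\rho_{jk}/d_{jk}\ge2$. If $i$ is the midpoint of a shortest path, (2) gives $\rho_{ij}+\rho_{ik}\ge\rho_{jk}+d_{jk}$. So the ratio $\rho/d$ is larger by at least $1$ on one of the halves. After $L$ halvings it is at least $2+L$.

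(c) We adapt the random partitions of [13], [14]. Order the UAVs at random. For $r>0$, assign to $j$ the first member of the ball $A_j=\{l:d_{lj}\le r\}$. The probability that $j$ and $k$ receive different members is

$$J_r(j,k)=\frac{|A_j\,\triangle\,A_k|}{|A_j\cup A_k|},$$

so $J_r$ satisfies the triangle inequality. Put $\rho_{jk}=4\int_0^\infty J_r(j,k)\,dr$.

For $r<d_{jk}/2$ the two balls are disjoint and $J_r(j,k)=1$. This gives (1). For $r<\min\{d_{ij},d_{ik}\}/2$ we have $J_r(i,j)+J_r(i,k)-J_r(j,k)\ge1$. For all other $r$ this expression is nonnegative. This gives (2).

Finally, rank the UAVs $l$ by $\min\{d_{lj},d_{lk}\}$. The UAV of rank $q$ lies in $A_j\triangle A_k$ only for $r$ in an interval of length at most $d_{jk}$. For such $r$, the union has at least $q$ members. Thus $\rho_{jk}\le4d_{jk}\sum_{q=1}^n1/q$. The matching lower bound is (b) applied to a path. ∎

The next result compares these ratios with the consensus term of [1], when that term is given exact information and limited to the available authority.

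**Proposition 1.** *Let $d_{ij}=\varepsilon$ for all $i\ne j$, and let*

$$u_i=\mu\operatorname{sat}\Big(\sum_{l\ne i}c_{il}(\gamma_l-\gamma_i)\Big),$$

*where the nonnegative weights $c_{il}$ define a strongly connected digraph. For any $b>0$, the supremum of $\max_{i,j}|\gamma_i-\gamma_j|$ over time and over $\varepsilon$-flyable disturbances is at least $n\varepsilon$.*

*Proof.* The probabilities $p_{il}=c_{il}/\sum_kc_{ik}$, with $c_{ii}=0$, define an irreducible Markov chain. Some state $o$ has stationary probability at most $1/n$. The mean return time to $o$ is the reciprocal of that probability [16], so it is at least $n$. Hence the mean hitting times $H_l$ of $o$ satisfy $H_{i^*}\ge n-1$ for some $i^*$.

These hitting times are the increasing limit of the iteration

$$H^0=0,\qquad H^{m+1}_o=0,\qquad H_i^{m+1}=1+\sum_lp_{il}H_l^m\quad(i\ne o).$$

Fix $\varepsilon'\in(0,\varepsilon)$. We prescribe piecewise linear paths $f$ and $w$ starting at zero. They move one at a time, with coordinate speeds at most $\min\{s,b(\varepsilon-\varepsilon')/2\}$. Put $z=w+f$, determine $x$ from (4) and $u$ from the law, and set $\alpha=\dot z-u$ and $v=u-\dot w$. Then $|\alpha_i|\le W$, the closed-loop response to $\alpha$ is $z$, and the input $v$ produces $f$. Also, $|v_i|\le\mu$ provided that $w_i$ only rises, and does so only while $u_i\ge0$.

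Let $e_i$ be the $i$th unit vector. To pass from $w=\varepsilon'H^m$ to $w=\varepsilon'H^{m+1}$, treat each $i\ne o$ in turn: move $f$ to $-\varepsilon e_i$, and then raise $w_i$. While $w_i$ rises,

$$\sum_lp_{il}(z_l-z_i)\ge\varepsilon'\sum_lp_{il}H^m_l-\varepsilon'H_i^{m+1}+\varepsilon=\varepsilon-\varepsilon'.$$

Lemma 1 gives $|x_l-z_l|\le(\varepsilon-\varepsilon')/2$, so $u_i\ge0$ as required.

After $m$ rounds, move $f$ to $\varepsilon e_{i^*}$ and wait. The path $f$ stays in the set $P$ with $\Lambda=\varepsilon$, so the disturbance is $\varepsilon$-flyable. The difference $x_{i^*}-x_o$ tends to $\varepsilon'H^m_{i^*}+\varepsilon$. Let $m\to\infty$ and $\varepsilon'\to\varepsilon$. ∎

As an illustration, take five UAVs, the fleet size used in [1]. With a common tolerance $\varepsilon$, the optimal guarantee is $3\varepsilon$, while no choice of consensus weights guarantees less than $5\varepsilon$.

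For a column with $d_{ij}=\varepsilon|i-j|$, Theorem 3(b) gives $C(d)=5$. One optimal choice is $\rho_{ij}=4\varepsilon,6\varepsilon,6\varepsilon,8\varepsilon$ for $|i-j|=1,2,3,4$. The law (9) then guarantees $5\varepsilon,8\varepsilon,9\varepsilon,12\varepsilon$, up to the factor $1+\theta$.

## VI. CONCLUSION

For speed-limited UAVs with delay-free links and a fast pace loop, the achievable coordination bounds are those allowed by a strengthened triangle inequality. An event-triggered law with one-bit updates per UAV comes arbitrarily close to each of them on any strongly connected digraph. A planner can therefore compute, by linear programming, the margin needed to survive every flyable wind.

Three questions remain open. For unequal latencies, the limit is determined only within the factor $2V/s$. The lower bound holds for every $b$, but it is matched only for large $b$. For unequal tolerances, Theorem 2 counts events, and the least cost of relaying them is not determined.

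## REFERENCES

[1] H. Kang, I. Kaminer, V. Cichella, and N. Hovakimyan, "Coordinated path following of UAVs using event-triggered communication over networks with digraph topologies," arXiv:2503.08129, 2025.

[2] H. Kang, I. Kaminer, V. Cichella, and N. Hovakimyan, "Coordinated path following of UAVs using event-triggered communication over time-varying networks with digraph topologies," arXiv:2307.06961, 2023.

[3] E. Xargay et al., "Time-critical cooperative path following of multiple unmanned aerial vehicles over time-varying networks," *J. Guid. Control Dyn.*, vol. 36, no. 2, 2013.

[4] V. Cichella et al., "Cooperative path following of multiple multirotors over time-varying networks," *IEEE Trans. Autom. Sci. Eng.*, vol. 12, no. 3, 2015.

[5] L. Poghosyan, A. Manucharyan, M. Aramyan, N. Hovakimyan, and T. Bakaryan, "Distributed MPC for coordinated path-following," arXiv:2603.24748, 2026.

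[6] S. S. Kia, J. Cortés, and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," arXiv:1401.6463, 2014.

[7] F. Agner and A. Rantzer, "On PI-control in capacity-limited networks," arXiv:2411.14077, 2024.

[8] G. Goel and B. Hassibi, "Competitive control," *IEEE Trans. Autom. Control*, vol. 68, no. 9, 2023.

[9] R. Fan and N. Lynch, "Gradient clock synchronization," *Distrib. Comput.*, vol. 18, no. 4, 2006.

[10] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, no. 2, 2010.

[11] F. Kuhn and R. Oshman, "Gradient clock synchronization using reference broadcasts," arXiv:0905.3454, 2009.

[12] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[13] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, no. 2, 2005.

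[14] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, no. 3, 2004.

[15] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, 2013.

[16] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
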